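# Score-Free Collective Entity Matching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rastogi, Dalvi and Garofalakis scale a collective entity matcher by running it on small neighborhoods and exchanging evidence between the runs. Their schemes are sound, but can miss every match. We ask how much of the global output can be deduced from local runs when the matcher reveals only its decisions, never a score. For supermodular Markov logic matchers, we give a linear program that is the best sound monotone scheme on every instance. With neighborhoods of radius $r$ and no short cycles, it finds every match that survives multiplying the relational weights by $r/(r+1)$. For rules on $d$ pairs and arbitrary cycles, the factor tends to $d/2^{d-1}$ as individual neighbors lose influence. Both factors are optimal among such schemes. A simpler scheme achieves $1/4$ on every pairwise instance.

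## 1. INTRODUCTION

*Collective entity matching* decides which records are duplicates by letting match decisions support one another. Joint inference is expensive, so the framework of Rastogi, Dalvi and Garofalakis [11] runs a black-box matcher on small neighborhoods. Its simple scheme, SMP, circulates the matches found. Its maximal scheme, MMP, also circulates groups of pairs that stand or fall together, and tests them against the matcher's probabilities. Both are sound. Their completeness is established only experimentally, and the following example shows that it can fail entirely.

EXAMPLE 1. *Two bibliographies have the same 4-regular coauthor graph, which has no short cycles. Only the two copies of an author are similar, so the candidate pairs are the vertices of the graph. A match costs 5, and an edge with both ends matched earns 3. The global run matches everything and gains 1 per pair. A small neighborhood, however, is a forest. Given at most one pair as evidence, $t$ new matches in it earn at most $3t$ and cost $5t$. So SMP finds nothing, all the maximal messages computed are singletons, and MMP finds nothing.*

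Local runs nevertheless prove that every pair in Example 1 is a match. They show that a pair is matched when any two of its neighbors are given as *hypothetical* evidence. Orient the graph so that each vertex has two incoming edges. Whatever the weights are, each pair is paid for by its incoming edges, and no edge is spent twice. Adding all missing pairs to a solution therefore cannot lower its score. This suggests the following problem.

SCORE-FREE MATCHING PROBLEM: We know which pairs occur together in a rule, but we know no weights. We may run the matcher on a neighborhood with any hard evidence and see the matches it returns. Which matches of the global run can we soundly deduce?

With known weights, the global output is a minimum cut [12]. Recent work optimizes without values by comparing arbitrary global solutions [3, 6]. Local runs reveal less, and we show that they cannot give exact completeness even on a path. We know of no earlier completeness guarantee in this model. Appendix A discusses related work and credits the techniques we borrow.

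**Our Contributions.** We pass *conditional messages* of the form "if $A$ is matched, so is $B$", and determine when a circular system of them is a proof.

1. *An optimal scheme:* One linear program finds everything that any sound monotone scheme can find.
2. *Tight guarantees:* We determine its worst-case completeness for matchers without short cycles, and in the limit of diffuse weights.
3. *A lightweight scheme:* A peeling step before SMP gives a constant guarantee on all pairwise matchers, using linearly many extra runs.

## 2. OVERVIEW

### 2.1 The Matcher

Let $V$ be the set of candidate pairs. Let $H$ be a family of subsets of $V$, called *rules*, each of size between 2 and the *arity* $d$. A *matcher* $g=(w,c)$ has weights $w_e\ge0$ for $e\in H$ and real costs $c_p$ for $p\in V$. It gives a set $S$ of matches the score
$$g(S)=\sum_{e\in H,\ e\subseteq S}w_e-\sum_{p\in S}c_p .$$
This function is supermodular, so it has a unique largest maximizer, the output $\mathcal E(g)$. We write $w(\cdot)$ and $c(\cdot)$ for sums.

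The scoring in [11, Section 2.1] has this form with $d=2$; we call such matchers *pairwise*. Weights and costs may depend arbitrarily on the attributes of the entities.

### 2.2 Our Framework

A *scheme* sees $V$, $H$, a cover of $V$ by neighborhoods, and the answers to local runs. It outputs a set of pairs. To measure how well a match is supported, we use the *discounted matcher* $g_\lambda=(\lambda w,c)$, where $0<\lambda\le1$. Its output grows with $\lambda$ and equals $\mathcal E(g)$ at $\lambda=1$.

#### 2.2.1 Theoretical Properties

We study four properties of a scheme. The first two are from [11].

1. *Soundness:* for every $g$, the output is contained in $\mathcal E(g)$.
2. *Consistency:* the order of the runs does not affect the output.
3. *Monotonicity:* if every local run returns at least the matches it returned before, so does the scheme. SMP is an example.
4. *$\lambda$-Completeness:* the output contains $\mathcal E(g_\lambda)$.

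Our main scheme is called CMP. Radius, girth and diffuseness are defined in Section 4.

THEOREM 1. CMP *is sound, consistent and monotone, and its output contains that of every sound monotone scheme. On covers of radius $r\ge1$ it is $\lambda$-complete as follows.*

| Matchers | CMP guarantees | No sound monotone scheme guarantees more than |
|---|---|---|
| girth $\ge 2r+2$, any arity | $r/(r+1)$ | $r/(r+1)$ |
| $\rho$-diffuse, arity $d$ | $d/2^{d-1}-o(1)$ as $\rho\to0$ | $d/2^{d-1}$, for any $r$ |
| all pairwise | $r/(2r+1)$ | $69/80$, for any $r$ |

Theorem 1 follows from Theorems 3–5 below. None of these factors depends on the number of pairs or on their degrees.

## 3. BLACK-BOX ABSTRACTION

For disjoint $A,B\subseteq V$, the *run* $\mathcal E_g(B\mid A)$ returns the largest $Y\subseteq B$ that maximizes $g(A\cup Y)$. This is the Type-I interface of [11], with $A$ as positive evidence and the pairs outside $A\cup B$ as negative evidence.

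DEFINITION 1 (CONDITIONAL MESSAGE). *A message $m=(B,A)$ consists of disjoint sets with $B\neq\emptyset$. It uses the rules*
$$\operatorname{use}(m)=\{e\in H: e\subseteq A\cup B,\ e\cap B\ne\emptyset\}.$$
*Its gain is $g(A\cup B)-g(A)=w(\operatorname{use}(m))-c(B)$. It is* accepted *if $\mathcal E_g(B\mid A)=B$, and* blank *if $\mathcal E_g(B\mid A)=\emptyset$.*

PROPOSITION 1. *Let $Y$ range over the nonempty subsets of $B$.*

*(i) $(B,A)$ is accepted iff every $(Y,A\cup(B\setminus Y))$ has nonnegative gain. These messages are then accepted too.*

*(ii) $(B,A)$ is blank iff every $(Y,A)$ has negative gain, iff no $(Y,A)$ is accepted.*

*(iii) The set $A\cup\mathcal E_g(B\mid A)$ is nondecreasing in $A$ and in $A\cup B$.*

## 4. COVERING

Two pairs are *neighbors* if some rule contains both. A *cover* is a family of subsets of $V$, the *neighborhoods*, whose union is $V$. It has *radius $r$* if every ball of radius $r$ in the neighbor graph lies in some neighborhood. The *$r$-ball cover* consists of exactly these balls.

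DEFINITION 2 (TABLE). *A message $(B,A)$ is* local *if $B$ lies in a neighborhood. The table $T(g)$ is the set of accepted local messages.*

Only neighbors of $B$ matter in $A$, so a local run needs only a neighborhood and its boundary. By Proposition 1, a nonempty $\mathcal E_g(B\mid A)$ is the largest $Y\subseteq B$ with $(Y,A)$ accepted. The table thus determines all local runs. Formally, a scheme is a function of $V$, $H$, the cover and $T(g)$. It is monotone if it is nondecreasing in $T(g)$.

DEFINITION 3. *The* girth *of $H$ is the least number of rules on a cycle of the incidence graph between $V$ and $H$. A matcher is* $\rho$-diffuse *if $\sum_{e\supseteq\{p,q\}}w_e\le\rho\, c_p$ whenever $c_p>0$ and $q\ne p$.*

## 5. MESSAGE PASSING

Neither SMP nor MMP is $\lambda$-complete for any $\lambda>0$ on the $r$-ball cover, for any fixed $r$. To see this, raise the degree in Example 1 to at least $4/\lambda$ and keep the girth large. Then $\mathcal E(g_\lambda)=V$, and both schemes still return nothing. We describe two schemes that do better.

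### 5.1 Witness Message Passing Scheme (WMP)

This scheme is for pairwise matchers. Fix an order on the neighbors of each pair. Call $p$ *supported* in $S$ if its neighbors in $S$ split into a prefix $A_1$ and a suffix $A_2$ such that both $(\{p\},A_1)$ and $(\{p\},A_2)$ are accepted. The pair then has two disjoint witnesses.

**Algorithm 1** WMP

1. Set $S\leftarrow V$.
2. While some $p\in S$ is not supported in $S$, delete $p$ and notify its neighbors.
3. While some neighborhood $C$ has $\mathcal E_g(C\setminus S\mid S)\ne\emptyset$, add these pairs to $S$.
4. Return $S$.

THEOREM 2. *For pairwise matchers,* WMP *is sound and consistent. It is $1/4$-complete on every cover of radius 1.*

**Running Time** Each pair keeps pointers to its shortest accepted prefix and its shortest accepted suffix. As $S$ shrinks, each pointer moves in only one direction. Step 2 therefore takes $O(|V|+|H|)$ runs, each with one undecided pair. Step 3 is SMP started from $S$.

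### 5.2 Conditional Message Passing Scheme (CMP)

**Motivation** WMP divides each rule equally between its ends and tests one pair at a time. We now allow unequal shares and larger messages.

DEFINITION 4 (CERTIFICATE). *Given numbers $y_m\ge0$ for $m\in T(g)$, put*
$$x_p=\sum_{m=(B,A):\,p\in B}y_m,\qquad u_e=\sum_{m:\,e\in\operatorname{use}(m)}y_m .$$
*We call $y$ a certificate if $u_e\le x_p$ whenever $p\in e\in H$. It certifies the pairs with $x_p>0$.*

The definition mentions no weights. Certificates are closed under addition and positive scaling, so one certificate covers all certifiable pairs.

**Algorithm 2** CMP

1. Each neighborhood reports its accepted messages.
2. Maximize $\sum_p\min(1,x_p)$ over all certificates.
3. Return $O=\{p:x_p>0\}$.

THEOREM 3. CMP *is sound, consistent and monotone. For every $g$ there is a matcher $g'$ on $(V,H)$ with $T(g)\subseteq T(g')$ and $\mathcal E(g')=O$. Hence every sound monotone scheme outputs a subset of $O$.*

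**Running Time** Suppose there are $n$ neighborhoods, each with at most $k$ pairs including its boundary. Step 1 makes at most $3^kn$ runs, all of which can be made in parallel. Step 2 is a linear program with coefficients in $\{0,\pm1\}$ and size $O(n)$ for fixed $k$.

## 6. COMPLETENESS

### 6.1 Guarantees

THEOREM 4. CMP *is $\lambda$-complete in each of the following cases.*

1. *The cover has radius $r$, the girth is at least $2r+2$, and $\lambda=r/(r+1)$.*
2. *The cover has radius $r$, the matcher is pairwise, and $\lambda=r/(2r+1)$.*
3. *The cover is arbitrary, $0<\varepsilon<1/d$, the matcher is $\frac{\varepsilon^3}{2d}$-diffuse, and $\lambda=(1-d\varepsilon)\,d/2^{d-1}$.*

Part 1 applies to expanders, where every partition into small neighborhoods cuts a constant fraction of the rules. Part 3 needs only runs with one undecided pair. For $d=2$, it says that such runs recover every match with a small margin.

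### 6.2 Limits

A scheme *fails at $\lambda$* on an instance if it returns $\emptyset$ although $\mathcal E(g_\lambda)\ne\emptyset$.

THEOREM 5.

1. *For $\lambda>r/(r+1)$, every sound monotone scheme fails on some tree with the $r$-ball cover.*
2. *For $\lambda>2r/(2r+1)$, every sound scheme, monotone or not, fails on some path with the $r$-ball cover.*
3. *Let $d\ge3$, $\rho>0$ and $\lambda>d/2^{d-1}$. There are $\eta>0$ and arbitrarily large $\rho$-diffuse matchers of arity $d$ and bounded degree on which every sound monotone scheme fails whenever all neighborhoods have at most $\eta|V|$ pairs.*
4. *For $\lambda>69/80$, the same holds for pairwise matchers, without diffuseness.*

Without short cycles, the optimal loss $1-\lambda$ is thus $\Theta(1/r)$ even among non-monotone schemes. With short cycles, monotone schemes suffer a constant loss even when neighborhoods have linear size.

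We do not determine the exact factor for general pairwise matchers; its limit as $r\to\infty$ lies in $[1/2,69/80]$. We give no guarantee for $d\ge3$ when the girth and diffuseness conditions both fail. We also leave open whether non-monotone schemes can escape parts 3 and 4.

# APPENDIX

## A. A BRIEF SURVEY OF RELATED TECHNIQUES

• *Neighborhood-based matching:* The closest work is [11], which builds on iterative blocking [15]. MMP already uses single pairs as hypothetical evidence. CMP uses arbitrary sets, and replaces the probability test by counting how often each rule is used.

• *Stronger access to the score:* Minimum cuts [12] and partial-optimality methods [13] read the weights. Cohen-Addad et al. [3] and Fox and Woodruff [6] use only comparisons, but the solutions compared may differ everywhere.

• *Supermodular games:* A run is a coalition's best response in a potential game. Morris [9] proved a threshold of $1/2$ for contagion in pairwise games. Oyama and Takahashi [10] construct monotone potentials by linear duality, an idea close to our Lemma 1.

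• *Proof techniques:* Proposition 1(iii) is Topkis's theorem [14]. Peeling and level-set rounding follow Charikar [2]. Reducing a fractional assignment to a forest follows Lenstra, Shmoys and Tardos [7], and cutting by depth is Baker's shifting [1]. The diffuse case uses matrix scaling and Bradley–Terry probabilities. The case $j=3$ of Lemma 2 is a familiar inequality, and we claim no novelty for that lemma.

## B. PROOFS

**Proof of Proposition 1.** Part (i) says that $g(A\cup B)\ge g(A\cup(B\setminus Y))$ for all $Y$. The conditions for each smaller message are among these. For (ii), an accepted $(Y,A)$ has nonnegative gain, and a nonempty $Y=\mathcal E_g(B\mid A)$ makes $(Y,A)$ accepted.

For (iii), let $Z$ and $Z'$ be the largest maximizers on the intervals $[A,D]$ and $[A',D']$, where $A\subseteq A'$ and $D\subseteq D'$. Then $g(Z\cup Z')-g(Z')\ge g(Z)-g(Z\cap Z')\ge0$, so $Z\subseteq Z'$. □

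### B.1 Conditional Message Passing

CMP returns exactly the certifiable pairs, so it is consistent and monotone.

**Soundness.** Let $M=\mathcal E(g)$ and let $y$ be a certificate. For an accepted $m=(B,A)$, Proposition 1(i) with $Y=B\setminus M$ gives
$$c(B\setminus M)\le w(\{e\in\operatorname{use}(m):e\not\subseteq M\}).$$
Multiply by $y_m$ and sum:
$$\sum_{p\notin M}c_px_p\le\sum_{e\not\subseteq M}w_eu_e\le\sum_{e\not\subseteq M}w_e\min_{p\in e\setminus M}x_p .$$
With $X_t=\{p\notin M:x_p\ge t\}$, this says that $\int_0^\infty[g(M\cup X_t)-g(M)]\,dt\ge0$. The integrand is negative whenever $X_t\ne\emptyset$, because $M$ is the largest maximizer. So $x_p=0$ outside $M$.

The next lemma completes the proof of Theorem 3.

LEMMA 1. *There are $\delta>0$ and numbers $\pi_{e,p}\ge0$, for $e\in H$ and $p\in e\setminus O$, such that the matcher $g'$ given by*
$$w'_e=\sum_{p\in e\setminus O}\pi_{e,p},\qquad c'_p=\delta+\sum_{e\ni p}\pi_{e,p}\ \ (p\notin O),\qquad c'_p=0\ \ (p\in O)$$
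*satisfies $T(g)\subseteq T(g')$ and $\mathcal E(g')=O$.*

**Proof.** Let $y^*$ certify $O$, and let $T_0=\{(B,A)\in T(g):B\cap O=\emptyset\}$. We claim that no nonzero $y\ge0$ on $T_0$ satisfies $u_e\le x_p$ for all $e$ and all $p\in e\setminus O$.

Suppose one does. It uses no rule contained in $O$. The certificate $y^*$ uses only such rules, and has $x^*_p>0$ on $O$. So $y+Ky^*$ is a certificate for large $K$. It certifies a pair outside $O$, a contradiction.

Ville's theorem of the alternative says that if $Ny\le0$ has no nonzero solution $y\ge0$, then some $\pi\ge0$ makes every entry of $\pi^{\top}N$ positive. Apply it to
$$N_{(e,p),m}=\mathbf 1[e\in\operatorname{use}(m)]-\mathbf 1[p\in B],\qquad m=(B,A)\in T_0,$$
taking $\pi=0$ if $T_0$ is empty. For small $\delta$, every message in $T_0$ then has nonnegative $g'$-gain.

Let $(B,A)\in T(g)$ and $\emptyset\ne Y\subseteq B$. Put $Y_0=Y\setminus O$. If $Y_0=\emptyset$, then $c'(Y)=0$. Otherwise $(Y_0,A\cup(B\setminus Y_0))$ lies in $T_0$, and $(Y,A\cup(B\setminus Y))$ uses all of its rules at the same $c'$-cost. In both cases $(Y,A\cup(B\setminus Y))$ has nonnegative $g'$-gain. Hence $(B,A)\in T(g')$.

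Finally, $g'(S)\le-\delta|S\setminus O|$ for all $S$, and $g'(O)=0$. So $\mathcal E(g')=O$. □

### B.2 Completeness Guarantees

We prove Theorem 4. Let $S=\mathcal E(g_\lambda)$, and suppose that $U=S\setminus O$ is nonempty. Let $H_U$ be the set of rules contained in $S$ that meet $U$. Optimality of $S$ gives
$$c(U)\le\lambda\,w(H_U).\tag{1}$$
We contradict (1) in each case. Note that $c_p>0$ on $U$, since otherwise $(\{p\},\emptyset)$ alone would certify $p$.

Take $g'$ from Lemma 1. By Proposition 1(ii), a local message that is blank for $g'$ is blank for $g$. Thus
$$(B,A)\text{ is local and blank for }g'\ \Longrightarrow\ w(\operatorname{use}(B,A))<c(B).\tag{2}$$
We also have
$$\sum_{p\in e\cap U}\pi_{e,p}=w'_e\quad(e\in H_U),\qquad \sum_{e\in H_U,\,e\ni p}\pi_{e,p}<c'_p\quad(p\in U).\tag{3}$$

**A forest of owners.** Consider the support of $\pi$ as a bipartite graph between $H_U$ and $U$. If it has a cycle, alternately add and subtract the same amount along the cycle until an entry vanishes. This preserves (3), so we may assume that the support is a forest.

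Call $p$ an *owner* of $e$ if $\pi_{e,p}>0$. Give each rule with $w'_e=0$ one arbitrary owner in $e\cap U$. The ownership graph is still a forest. We use the following criterion.

(∗) *If $B\subseteq U$, and every rule used by $(B,A)$ lies in $H_U$ and has all its owners in $B$, then $(B,A)$ is blank for $g'$.*

Indeed, for nonempty $Y\subseteq B$, a rule used by $(Y,A)$ has all its owners in $Y$. By (3), these rules have total $w'$-weight less than $c'(Y)$.

Root each tree at a pair. The *depth* of a pair is the number of rules between it and the root. Fix $i\in\{0,\dots,r-1\}$. The *heads* are the roots and the pairs of depth congruent to $i$ modulo $r$. For a head $v$, let $R_v$ be the set of rules whose nearest head ancestor is $v$. Let $B_v$ consist of $v$ and the owners of those rules.

The sets $R_v$ partition $H_U$. Every pair in a rule of $R_v$ is joined to $v$ through at most $r$ rules of $R_v$, so $B_v$ lies in a ball of radius $r$. Non-root heads belong to two sets $B_v$, and the other pairs of $U$ to one. By averaging, we can choose $i$ so that
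$$\sum_v c(B_v)\le(1+1/r)\,c(U).\tag{4}$$

**Part 1.** Put $A_v=\left(\bigcup_{e\in R_v}e\right)\setminus B_v$. The message $(B_v,A_v)$ uses all of $R_v$. Any other rule it used would contain two pairs joined through at most $2r$ rules of $R_v$, and would close a cycle with at most $2r+1$ rules. So it uses exactly $R_v$. By (∗), (2) and (4),
$$w(H_U)<(1+1/r)\,c(U),$$
contradicting (1).

**Part 2.** For $p\in U$, let $A_p$ consist of the other ends of the rules owned by $p$ alone. The message $(\{p\},A_p)$ uses exactly those rules. By (∗) and (2), the rules with one owner weigh less than $c(U)$ in total.

Each rule with two owners is used by some $(B_v,\emptyset)$, and these messages also satisfy (∗). By (2) and (4), such rules weigh less than $(1+1/r)c(U)$. Thus $w(H_U)<(2+1/r)c(U)$, contradicting (1).

For Part 3 we need a lower bound on the probability that some player in a random tournament beats all the others.

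LEMMA 2. *For positive $z_1,\dots,z_j$,*
$$\sum_p\prod_{q\ne p}\frac{z_p}{z_p+z_q}\ge\frac{j}{2^{j-1}}.$$

**Proof.** The case $j=1$ is trivial. Otherwise put $h=j-1$ and $\beta=(h-1)/(h+1)$. We first show that
$$(1+s)^h\ge1+\frac{hs}{1-\beta s}\qquad(-1\le s\le1).\tag{5}$$
With $G=\sum_{i=0}^{h-1}(1+s)^i$, this is equivalent to $s\,[G(1-\beta s)-h]\ge0$. For $s\ge0$ we have $G\ge h(1+(h-1)s/2)$, and
$$(1+(h-1)s/2)(1-\beta s)=1+\beta(h-1)s(1-s)/2\ge1.$$
For $s<0$ we have $G\le h+(h-1)s\le h(1+\beta s)$, so $G(1-\beta s)\le h$. This proves (5).

Normalize so that $\sum_p z_p=1$, and put $s_p=(jz_p-1)/(1+(j-2)z_p)\in[-1,1]$. The AM–GM inequality and (5) give
$$\prod_{q\ne p}\frac{z_p}{z_p+z_q}\ge\left(\frac{hz_p}{1+(j-2)z_p}\right)^h=\frac{(1+s_p)^h}{2^h}\ge\frac{1+j(jz_p-1)/2}{2^h}.$$
Summing over $p$ proves the lemma. □

**Part 3.** On $\mathbb R^U$, consider
$$\Phi(t)=\sum_{e\in H_U}\Big(w'_e\log\sum_{p\in e\cap U}\exp(t_p)-\sum_{p\in e\cap U}\pi_{e,p}t_p\Big).$$
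It is smooth, and nonnegative by (3). It therefore has points of arbitrarily small gradient: minimize $\Phi(t)+\xi\|t\|^2$ and let $\xi\to0$. At such a point, put $z_p=\exp(t_p)$ on $U$ and $z_q=0$ on $S\setminus U$. By the strict inequality in (3), we obtain
$$\sum_{e\in H_U,\,e\ni p}w'_e\,\frac{z_p}{z(e)}<c'_p\qquad(p\in U).\tag{6}$$

Fix $p\in U$. Form $A$ by including each $q\in S\setminus\{p\}$ independently with probability $(1-\varepsilon)z_p/(z_p+z_q)$. The message $(\{p\},A)$ uses a rule $e\in H_U$ containing $p$ with probability $(1-\varepsilon)^{|e|-1}\tau_{e,p}$, where
$$\tau_{e,p}=\prod_{q\in e\setminus\{p\}}\frac1{1+z_q/z_p}\le\frac{z_p}{z(e)}.$$
Let $X$ and $X'$ be the total $w$-weight and $w'$-weight of the rules used. By (6), $\mathbb EX'\le(1-\varepsilon)c'_p$. Markov's inequality gives $\Pr[X'<c'_p]\ge\varepsilon$. Hence $\Pr[X<c_p]\ge\varepsilon$ by (2).

Let $a=\mathbb EX$. Two rules are used independently unless they share a pair other than $p$. Diffuseness therefore gives
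$$\operatorname{Var}X\le\sum_e w_e\Pr[e\text{ is used}]\sum_{q\in e\setminus\{p\}}\ \sum_{f\supseteq\{p,q\}}w_f\le\frac{\varepsilon^3}{2}\,c_p\,a .$$
If $a\ge(1+\varepsilon)c_p$, Chebyshev's inequality would give
$$\varepsilon\le\frac{\varepsilon^3c_pa}{2(a-c_p)^2}\le\frac{\varepsilon(1+\varepsilon)}2<\varepsilon.$$
So $a<(1+\varepsilon)c_p$.

Sum this over $p\in U$, and apply Lemma 2 to each $e\cap U$. Since $j/2^{j-1}$ is nonincreasing in $j$,
$$(1-\varepsilon)^{d-1}\frac d{2^{d-1}}\,w(H_U)<(1+\varepsilon)\,c(U).$$
As $(1-\varepsilon)^{d-1}/(1+\varepsilon)\ge1-d\varepsilon$, this contradicts (1). □

### B.3 Witness Message Passing

We prove Theorem 2. A pair supported in a set is supported in every superset. So Step 2 ends with the largest set that supports all its members. By Proposition 1(iii), Step 3 ends with the least superset of this set to which no run adds a pair. This proves consistency.

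Give weight $1/2$ to each of the two witnesses of each survivor of Step 2. Then $x_p=1$ for survivors, $u_e=1$ for rules between survivors, and $u_e=0$ otherwise. This is a certificate, so the survivors lie in $\mathcal E(g)$. Step 3 preserves soundness by Proposition 1(iii).

For completeness, let $O$ now be the output of WMP, and define $U$ and $H_U$ as in B.2 with $\lambda=1/4$. Suppose $U\neq\emptyset$, so that (1) holds. After Step 3, every local $(B,O)$ is blank. In particular, $c_p>0$ on $U$.

Each $p\in U$ was deleted in Step 2. Consider the neighbors it had at that moment. If no prefix of them is accepted, its rules to them weigh less than $c_p$. Otherwise, call the last member of the shortest accepted prefix the *pivot* of $p$. The rules before the pivot weigh less than $c_p$. So do those after it, because $p$ was unsupported. Summed over $U$, these non-pivot rules weigh less than $2c(U)$.

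For $q\in U$, let $B_q$ consist of $q$ and the pairs of $U$ with pivot $q$. The messages $(B_q,O)$ are local and blank. They use every rule between $U$ and $O$, and every pivot rule inside $U$. These rules therefore weigh less than $\sum_qc(B_q)\le2c(U)$.

Every rule inside $U$ is a pivot or non-pivot rule of the end that was deleted first. Hence $w(H_U)<4c(U)$, contradicting (1). □

### B.4 Limits

We prove Theorem 5. For parts 1, 3 and 4, it suffices to find $g$ and $g'$ on the same $(V,H)$ with
$$g_\lambda(V)>0,\qquad T(g)\subseteq T(g'),\qquad \mathcal E(g')=\emptyset.$$
By Proposition 1(i), the inclusion holds if every message in $T(g)$ has nonnegative $g'$-gain.

**Part 1.** Choose $b$ with $1/\lambda<b<1+1/r$. Take a complete $D$-ary tree of height $L$, where $D=2r$. A pair at depth $i$ costs $D^{-i}$, and the rule to its parent weighs $bD^{-i}$. Then $g_\lambda(V)=\lambda bL-(L+1)>0$ for large $L$.

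Let $Y$ be a connected subset of the $r$-ball around $v$, and let $t$ be its top vertex. Each level of descendants of $t$ has total cost $c_t$. If $v$ is not a proper descendant of $t$, then $Y$ extends at most $r$ levels below $t$. Otherwise it extends at most $2r$ levels in the branch containing $v$, each of cost at most $c_t/D$, and at most $r-1$ levels in the other branches. Either way $c(Y\setminus\{t\})\le rc_t$, so
$$g(Y)=(b-1)\,c(Y\setminus\{t\})-c_t<0.$$

Consequently, if $(B,A)\in T(g)$, every component of $B$ has a neighbor in $A$. Such a message uses at least $|B|$ rules. Let $g'$ have unit weights and unit costs. Then $T(g)\subseteq T(g')$. Also $\mathcal E(g')=\emptyset$, because a nonempty forest has fewer edges than vertices.

**Part 2.** Take a path with unit costs and all weights equal to $b$, where $1\le b<1+1/(2r)$. A local interval has $t\le2r+1$ pairs. Its gain is $(t-1)b-t<0$ without adjacent evidence, and at least $t(b-1)\ge0$ with it. So a local $(B,A)$ is accepted iff every component of $B$ has a neighbor in $A$.

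The table is thus independent of $b$. At $b=1$, soundness forces the output $\emptyset$. For $b>1/\lambda$, a long path has $g_\lambda(V)>0$.

**Part 3.** We use the bounded-degree two-sided link expanders that Dinur and Kaufman [5] obtain from the complexes of Lubotzky, Samuels and Vishne [8]; see also [4].

FACT. *For every $d\geq 3$ and $\gamma>0$ there are a constant $\Delta$ and arbitrarily large sets $V_0$, each carrying a random $d$-subset $\mathbf e$ with the following properties. List $\mathbf e$ in uniformly random order as $v_1,\dots,v_d$, and let $\mu$ be the law of $v_1$.*

*(a) Every $p\in V_0$ lies in at most $\Delta$ sets of the support $F$ of $\mathbf e$, and $0<\mu_p\le\Delta/|V_0|$.*

*(b) For $0\le j\le d-2$, conditioned on any values of $v_1,\dots,v_j$, the Markov operator from $v_{j+1}$ to $v_{j+2}$ has $L^2$ norm at most $\gamma$ on functions of mean zero.*

For $X\subseteq V_0$, let $\theta_j=\Pr[v_{j+1}\in X\mid v_1,\dots,v_j]$. Condition on $v_1=p$, which fixes $\theta_1$. By (b), $\mathbb E|\theta_{j+1}-\theta_j|\le\gamma$ for $1\le j\le d-2$, so $\mathbb E|\theta_j-\theta_1|\le d\gamma$. Hence the probability $P_j$ that $v_2,\dots,v_{j+1}\in X$ satisfies $P_j\le\theta_1P_{j-1}+d\gamma$. Iterating gives
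$$\Pr[\mathbf e\subseteq X\mid p\in\mathbf e]\le\Pr[v_2\in X\mid v_1=p]^{d-1}+d^2\gamma.\tag{7}$$

Fix small $0<\gamma\le\varepsilon<1/4$, and put $\kappa=(1/2+2\varepsilon)^{d-1}+d^2\gamma$. Let $H$ consist of the members of $F$ and their 2-subsets. Define two matchers, with all unlisted weights zero:
$$\begin{aligned}
g:&\quad w_e=\Pr[\mathbf e=e]\ \ (e\in F),& c_p&=\kappa\Pr[p\in\mathbf e];\\
g':&\quad w'_{\{p,q\}}=\Pr[\{v_1,v_2\}=\{p,q\}],& c'_p&=(1+\varepsilon)\mu_p .
\end{aligned}$$
Then $g_\lambda(V_0)=\lambda-d\kappa>0$ for small $\varepsilon$. Also $g'(S)\le-\varepsilon\mu(S)$, so $\mathcal E(g')=\emptyset$.

CLAIM. *Let $Y\subseteq X\subseteq V_0$ with $\mu(Y)\le\varepsilon$. Suppose that $\Pr[\mathbf e\subseteq X\mid p\in\mathbf e]\ge\kappa$ for all $p\in Y$. Then $(Y,X\setminus Y)$ has nonnegative $g'$-gain.*

By (7), $\Pr[v_2\in X\mid v_1=p]\ge1/2+2\varepsilon$ on $Y$. By (b) with $j=0$, $\Pr[v_1,v_2\in Y]\le\mu(Y)(\mu(Y)+\gamma)\le2\varepsilon\mu(Y)$. So the rules used have $w'$-weight
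$$2\Pr[v_1\in Y,v_2\in X]-\Pr[v_1,v_2\in Y]\ge(1+2\varepsilon)\mu(Y)\ge c'(Y).$$
This proves the claim.

Suppose that neighborhoods have at most $\varepsilon|V_0|/\Delta$ pairs, and let $(B,A)\in T(g)$. Then $\mu(B)\le\varepsilon$. Proposition 1(i), applied to singletons, gives the hypothesis of the claim for $Y=B$ and $X=A\cup B$. Hence $T(g)\subseteq T(g')$.

It remains to check diffuseness. Let $a=\Pr[v_2=q\mid v_1=p]$. Since $v_2\neq v_3$, applying (b) with $j=1$ to the indicator of $q$ gives $0\ge a^2-\gamma a$. So $a\le\gamma$, and $\Pr[q\in\mathbf e\mid p\in\mathbf e]\le d\gamma$. Thus $g$ is $(d2^d\gamma)$-diffuse, and we take $\gamma$ small enough.

**Part 4.** In the same construction, replace each rule $e\in F$ by a new pair $a_e$ and the $d$ rules $\{a_e,p\}$, for $p\in e$. In $g$, these rules weigh $\Pr[\mathbf e=e]$ each, and $a_e$ costs $(d-1+\varepsilon)\Pr[\mathbf e=e]$. In $g'$, they weigh 2 each, and $a_e$ costs $2d$. Everything else is unchanged. Degrees remain bounded and $|V|\le(1+\Delta)|V_0|$.

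A new pair and its rules contribute at most zero to $g'(S)$, and less than zero if $S\cap V_0=\emptyset$. So $\mathcal E(g')=\emptyset$.

Let $(B,A)\in T(g)$ and $X=(A\cup B)\cap V_0$. We pay for $c'(B)$ with three disjoint sets of used rules.

- If $a_e\in B$, acceptance in $g$ forces $e\subseteq X$. Its $d$ rules pay its cost.
- If $p\in B\cap V_0$ has a neighbor $a_e\in A$, the rule $\{a_e,p\}$ pays $2\ge c'_p$.
- Let $Y$ be the rest of $B\cap V_0$. In $g$, each $p\in Y$ receives weight only from pairs $a_e\in B$, and these have $e\subseteq X$. So the claim applies, and the rules inside $V_0$ pay $c'(Y)$.

Thus $T(g)\subseteq T(g')$. Finally,
$$g_\lambda(V)=\lambda d-(d-1+\varepsilon)-d\kappa,$$
which is positive for small $\varepsilon$ whenever $\lambda>1-1/d+2^{1-d}$. Taking $d=5$ gives $69/80$. □
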